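# Settled Decision Scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial influence diagram leaves the order of its decisions partly open. If the diagram is not welldefined the order matters, but the structure may still single out an order which cannot be improved upon. We call the diagram *settled* if one admissible order is optimal for all probabilities and utilities. We give a necessary and sufficient graphical condition for an order to have this property, and we show that such an order is also optimal among strategies which choose the order adaptively. These orders are the linear extensions of a single partial order. A polynomial-time algorithm computes that partial order or reports that the diagram is not settled.

In a diagram which is not settled the best order depends on the numbers, but it need not depend on the observations. For diagrams with one value node we prove a dichotomy: either adaptive ordering never beats the best fixed order, or it can beat it by a factor arbitrarily close to 2. The two cases can be told apart in polynomial time. With several value nodes it is NP-hard to decide whether adaptive ordering can help.

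## 1 INTRODUCTION

An influence diagram (ID) prescribes the order in which its decisions are made. The *partial influence diagrams* (PIDs) of [Nielsen and Jensen, 1999] prescribe only a partial order, and a PID is *welldefined* if all ways of completing this order lead to the same optimal strategies. A PID which fails the test is returned to the modeller, who must add temporal constraints.

Often the order is the decision maker's own choice, and then we are not indifferent between the completions. If a test and a treatment are left unordered, the PID is ambiguous, and yet no numbers are needed to see that the test should come first. So we ask: *when does the structure of an ambiguous PID determine a best completion?* If it does not, a second question follows. Once the numbers are known, can the order at least be fixed before anything is observed?

The closest earlier work is on *unconstrained influence diagrams*, where the next decision may be selected in the light of the observations made so far ([Jensen and Vomlelová, 2002], see also [Ahlmann-Ohlsen et al., 2009]). These are solved by means of a GS-DAG, a graph of orders which contains an optimal strategy for every realization and may be exponentially large. Jensen and Vomlelová prune it by commuting decisions with observations irrelevant for them. Their rules are sufficient conditions, and their relevance analysis examines all the candidate orders of the future. Our first question asks when a GS-DAG can be a single path. Graphical rankings of individual observations by their value of information go back to [Poh and Horvitz, 1996].

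Our main tools are two results on IDs with a fixed order: the reduction of [Nilsson and Lauritzen, 2000] and its completeness [van Merwijk et al., 2022]. The difficulty is that the relevance of an observation depends on the order of the later decisions, and this order is what we are looking for.

Section 2 fixes the notation and states the results we use. Section 3 characterizes the orders which are always optimal, and proves the dichotomy. Section 4 contains the algorithms and the hardness result.

## 2 PARTIAL INFLUENCE DIAGRAMS

A PID $\mathcal I$ is a directed acyclic graph with a set $\mathcal C$ of chance nodes, a set $\mathcal D$ of decision nodes and a set of childless value nodes, together with a strict partial order $\prec$ on $\mathcal C\cup\mathcal D$. An *admissible order* is a linear extension of $\prec$. In [Nielsen and Jensen, 1999] $\prec$ is derived from the arcs. We use only that a decision precedes its descendants, and that variables which are never observed come after all decisions. Thus unconstrained influence diagrams are covered too. The *core* of $\mathcal I$ is the graph without the arcs into decisions.

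A *realization* assigns a finite state space to each variable, a conditional probability function to each chance node and a utility function to each value node. Note that the state spaces are part of the realization. The total utility is the sum of the local utilities, nothing is forgotten, and observations are free (a test with a cost is modelled by a decision).

For $X\in\mathcal C$ let $\mathrm{pre}(X)=\{D\in\mathcal D: D\prec X\}$. Delaying an observation cannot increase the expected utility, so we let $X$ be observed as soon as the decisions in $\mathrm{pre}(X)$ have been made. This is admissible, since $X\prec D$ implies that all of $\mathrm{pre}(X)$ precedes $D$. Only the order of the decisions remains to be chosen.

**Definition 1.** A *remainder* is a set $R\subseteq\mathcal D$ which is upward closed in $\mathcal D$ under $\prec$. The PID $\mathcal I_R$ is obtained by deleting the decisions outside $R$. A *schedule* of $R$ is a linear extension of $\prec$ on $R$. We put
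$$O(R)=\{X\in\mathcal C:\mathrm{pre}(X)\cap R=\emptyset\},\qquad R_Y=R\setminus \mathrm{pre}(Y)\quad (Y\in\mathcal C).$$
For a schedule $\sigma$ of $R$ and $D\in R$, the set $S_D(\sigma)$ consists of those $X\in\mathcal C$ for which all of $\mathrm{pre}(X)\cap R$ precedes $D$ in $\sigma$. The restriction of $\sigma$ to a remainder $A\subseteq R$ is denoted $\sigma_A$.

So $O(R)$ is observed from the start in $\mathcal I_R$, and $S_D(\sigma)$ is observed before $D$. The set $R_Y$ is the largest remainder within $R$ for which $Y$ is observed from the start.

To *freeze* a decision is to restrict it to one of its states. For $A\subseteq R$ we identify the realizations of $\mathcal I_A$ with the realizations of $\mathcal I_R$ in which $R\setminus A$ is frozen.

### 2.1 EVALUATION

Fix a realization of $\mathcal I_R$. The distribution of $O(R)$ does not depend on the strategy, and $h$ will range over its configurations of positive probability. A schedule $\sigma$ turns $\mathcal I_R$ into an ID. We write $v_\sigma(h)$ for the maximum expected utility of this ID given $h$, and $V(\sigma)=\mathbb E\,v_\sigma$.

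If the order may be chosen adaptively, the maximum expected utility given $h$ is
$$v_R(h)=\max_{D,d}Q_{D,d}(h),\qquad Q_{D,d}(h)=\mathbb E\,[\,v_{R\setminus D}\mid h\,].\tag{1}$$
Here $D$ ranges over the minimal elements of $R$, the quantity $Q_{D,d}$ is computed with $D$ frozen at $d$, and $v_\emptyset$ is the total utility. We put $V^*(R)=\mathbb E\,v_R$. Since $v_\sigma\le v_R$ pointwise, $V(\sigma)=V^*(R)$ implies $v_\sigma=v_R$.

Let $A\subseteq R$ be a remainder, and let $\rho$ be any order of $R\setminus A$ consistent with $\prec$. Making frozen decisions first gives the other decisions more information. Hence, for every realization of $\mathcal I_A$,
$$V(\sigma)\le V(\sigma_A)=V(\rho\,\sigma_A),\tag{2}$$
and the same holds conditionally on each configuration of $O(R)$.

### 2.2 REQUIRED VARIABLES

A *pattern* $S$ on a sequence of decisions $D_1,\dots,D_n$ is a chain $S_1\subseteq\dots\subseteq S_n$ of sets of chance variables, where $S_i$ contains no descendant of $D_i,\dots,D_n$ in the core. It defines an ID in which $D_i$ has the parents $S_i\cup\{D_1,\dots,D_{i-1}\}$. The maximum expected utility of this ID is denoted $V(S)$.

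The *reduction* of the ID is computed as follows. For $i=n,\dots,1$, remove each arc $X\to D_i$ for which $X$ is d-separated from the value nodes descending from $D_i$, given $D_i$ and its other parents. The chance variables which remain parents of $D_i$ are *required* for $D_i$, and they form the set $Z_i(S)$. For the pattern of a schedule we write $Z_D(\sigma)$.

**Proposition 1.** *For every pattern $S$:*

*i) [Nilsson and Lauritzen, 2000, Section 3.1] The procedure above yields the unique minimal reduction, and every realization has an optimal strategy which uses only the remaining arcs.*

*ii) [van Merwijk et al., 2022, Theorem 7] If $X\in Z_i(S)$, then there is a realization in which deleting the single arc $X\to D_i$ from the ID strictly lowers the maximum expected utility.*

Both results are proved for soluble diagrams, which include IDs with no forgetting. Together they say that $X$ is required for $D_i$ exactly when the arc $X\to D_i$ has positive value in some realization.

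**Remark 1.** In the step for $D_i$ we may ignore all arcs into $D_1,\dots,D_i$. To see this, test d-separation in the moral graph of the ancestral set [Lauritzen et al., 1990]. These arcs, and the moral edges they create, have both ends in $S_i\cup\{D_1,\dots,D_i\}$. They do not change the ancestral set, and a path from $X$ which avoids the conditioning set cannot use them.

Once these arcs are ignored, a path through an earlier decision is blocked. So deleting an initial segment of the decisions does not change which of the other arcs remain.

The next lemma shows that if extra information can help, then a single extra observation can.

**Lemma 1.** *Let $S$ and $T$ be patterns on $D_1,\dots,D_n$ with $S_i\subseteq T_i$ for all $i$. If $Z_i(T)\subseteq S_i$ for all $i$, then $V(S)=V(T)$ in every realization. Otherwise there are $i$, $Y\in T_i\setminus S_i$ and a realization with $D_1,\dots,D_{i-1}$ frozen such that*
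$$V(S)<V(S^+)\le V(T),$$
*where $S^+$ is obtained by adding $Y$ to $S_i,\dots,S_n$.*

*Proof.* The first claim follows from Proposition 1 i). For the second, take the largest $i$ with $Z_i(T)\not\subseteq S_i$. Let $\Gamma$ be the core together with the arcs into $D_{i+1},\dots,D_n$ which remain in the reduction of $T$. Let $\mathcal U$ be the set of value nodes descending from $D_i$ in $\Gamma$, and let $C=S_i\cup\{D_1,\dots,D_i\}$.

Suppose each member of $T_i\setminus S_i$ were d-separated from $\mathcal U$ given $C$ in $\Gamma$. Then so would the whole set be, and by weak union and Remark 1 none of its members would lie in $Z_i(T)$. Hence some $Y\in T_i\setminus S_i$ is d-connected to $\mathcal U$ given $C$. Put
$$T'=(S_1,\dots,S_{i-1},\,S_i\cup\{Y\},\,T_{i+1},\dots,T_n).$$
By Remark 1, $Y\in Z_i(T')$ and $Z_j(T')=Z_j(T)\subseteq S_j$ for $j>i$. Proposition 1 ii) gives a realization with $V(T')>V(S)$, and Proposition 1 i) gives $V(S^+)=V(T')$.

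It remains to freeze the early decisions. Under an optimal strategy for $S^+$, some configuration $(s,d)$ of $S_i$ and $D_1,\dots,D_{i-1}$ has positive probability and a strictly better optimal continuation under $S^+$ than under $S$. Otherwise the same first $i-1$ decision functions would attain $V(S^+)$ under $S$. Freeze $D_1,\dots,D_{i-1}$ at $d$. Then $s$ still has positive probability and the same continuation values, and at no other configuration is $S^+$ worse than $S$. □

## 3 FIXING THE ORDER IN ADVANCE

### 3.1 UNIVERSAL SCHEDULES

**Definition 2.** A schedule $\sigma$ of $R$ is *universal* if $V(\sigma)\ge V(\tau)$ for every schedule $\tau$ of $R$ and every realization of $\mathcal I_R$. A remainder is *settled* if it has a universal schedule, and *contested* otherwise. The PID is settled if $\mathcal D$ is.

**Example 1.** Let $D_1$ and $D_2$ be unordered, and let $H$ be a variable which is never observed. For $i=1,2$ let $X_i$ have the parents $H$ and $D_i$, with $\mathrm{pre}(X_i)=\{D_i\}$. There is one value node $U$.

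If $U$ has the parents $H$ and $D_2$, the PID is not welldefined, since $X_1$ matters for $D_2$. But the schedule $D_1D_2$ is universal. Information on $H$ would be useful when choosing $D_1$. However, $X_2$ can be had only after $D_2$ is made, and by then $D_1$ no longer matters.

If $D_1$ is also a parent of $U$, each decision may want to wait for the other, and $\mathcal D$ is contested. □

The example suggests that an observation $Y$ should be assessed in $R_Y$, where its prerequisites have been deleted.

**Definition 3.** A schedule $\sigma$ of $R$ is *stable* on a remainder $A\subseteq R$ if $Z_D(\sigma_A)\subseteq S_D(\sigma)$ for all $D\in A$.

Apply Lemma 1 to the patterns $(S_D(\sigma))_{D\in A}$ and $(S_D(\sigma_A))_{D\in A}$. It shows that $\sigma$ is stable on $A$ if and only if $V(\sigma)=V(\sigma_A)$ in every realization of $\mathcal I_A$.

**Theorem 1.** *For a schedule $\sigma$ of $R$ the following are equivalent.*

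*a) $\sigma$ is universal.*

*b) $V(\sigma)=V^*(R)$ in every realization.*

*c) $\sigma$ is stable on every remainder $A\subseteq R$.*

*d) $\sigma$ is stable on $R_Y$ for every chance variable $Y$.*

*If they hold, then $\sigma_A$ is universal for every remainder $A\subseteq R$.*

*Proof.* The implications b) ⇒ a) and c) ⇒ d) are immediate. Under a) we have $V(\sigma)\ge V(\rho\,\sigma_A)$, so equality holds in (2), which gives c).

d) ⇒ c). Suppose $\sigma$ is not stable on $A$. Lemma 1 gives $D\in A$, $Y\in S_D(\sigma_A)$ and a realization with the following properties. All decisions are frozen except those in $B$, the set consisting of $D$ and its successors in $\sigma_A$; and showing $Y$ to the decisions in $B$ raises the value above $V(\sigma)$. As $Y\in S_D(\sigma_A)$, the set $B$ is disjoint from $\mathrm{pre}(Y)$. So this is a realization of $\mathcal I_{R_Y}$. Under $\sigma_{R_Y}$ every decision sees $Y$, along with everything it sees under $\sigma$. Thus $V(\sigma_{R_Y})>V(\sigma)$, and d) fails.

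Next we note that c) passes from $\sigma$ to $\sigma_A$. For a remainder $B\subseteq A$ and a realization of $\mathcal I_B$, (2) gives $V(\sigma)\le V(\sigma_A)\le V(\sigma_B)=V(\sigma)$. This will also give the last claim of the theorem.

c) ⇒ b). This is a commutation argument of the kind used by [Jensen and Vomlelová, 2002]. We use induction on $|R|$, the empty case being trivial. Let $D$ be minimal in $R$, and let $v^d_\sigma$ denote $v_\sigma$ with $D$ frozen at $d$. By the induction hypothesis and stability, the frozen realization satisfies
$$\mathbb E\,Q_{D,d}=V^*(R\setminus D)=V(\sigma_{R\setminus D})=\mathbb E\,v^d_\sigma .$$
By the conditional form of (2), $v^d_\sigma\le Q_{D,d}$ pointwise. Hence $Q_{D,d}=v^d_\sigma\le v_\sigma$. Maximizing over $D$ and $d$ in (1) gives $v_R\le v_\sigma$. □

In particular, a remainder contained in a settled remainder is settled.

### 3.2 THE SET OF UNIVERSAL SCHEDULES

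Condition d) tests a given schedule by $|\mathcal C|$ reductions. To find a universal schedule we need more, and one might hope that all universal schedules have the same required variables. They do not.

**Example 2.** Let $D$ and $D'$ be unordered, let $X$ be observed from the start, and let two value nodes have the parents $\{D,D'\}$ and $\{D',X\}$. Both schedules are universal. The variable $X$ is required for $D$ under $DD'$, but not under $D'D$. □

In the example, the requirement has passed to an earlier decision. The next lemma shows that this is all that can happen.

**Lemma 2.** *Let $\sigma$ and $\tau$ be universal schedules of $A$, and let $X\in Z_D(\sigma)$. Then $X\in Z_{D'}(\tau)$ for some $D'$ which equals $D$ or precedes $D$ in $\tau$.*

*Proof.* We use induction on $|A|$. Let $F$ be the first decision of $\tau$, and put $\sigma'=F\sigma_{A\setminus F}$. Both $\sigma_{A\setminus F}$ and $\tau_{A\setminus F}$ are universal. By Theorem 1 b), the optimal continuation after observing $h$ and choosing $F=f$ has the value $Q_{F,f}(h)$ under both $\sigma'$ and $\tau$. So $\sigma'$ is universal, and deleting an arc into $F$ costs the same under $\sigma'$ as under $\tau$. Proposition 1 yields $Z_F(\sigma')=Z_F(\tau)$. If $X$ lies in this set, take $D'=F$.

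Now let $X\notin Z_F(\sigma')$, and suppose that also $X\notin Z_D(\sigma')$. In any realization, take an optimal strategy for $\sigma'$ which uses only the arcs of the reduction. Then $F$ is a function of $O(A)\setminus\{X\}$. Any other decision $D''$ is a function of $F$, of decisions preceding $D''$ in $\sigma$, and of
$$Z_{D''}(\sigma')=Z_{D''}(\sigma_{A\setminus F})\subseteq S_{D''}(\sigma),$$
where we have used Remark 1 and the stability of $\sigma$. Substitute the decision function of $F$ into the others. The result is a strategy for $\sigma$ of value $V(\sigma')=V(\sigma)$ which does not use the arc $X\to D$. This contradicts Proposition 1 ii).

Hence $X\in Z_D(\sigma')$. So $D\ne F$ and $X\in Z_D(\sigma_{A\setminus F})$. The induction hypothesis for $A\setminus F$ gives a suitable $D'$ with $X\in Z_{D'}(\tau_{A\setminus F})=Z_{D'}(\tau)$. □

A violation of stability may be an artefact of a poor order of the later decisions. If we pass to a remainder on which the order is already universal, the violation points to a constraint that must hold.

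**Lemma 3.** *Given a schedule $\sigma$ of $R$ which is not universal, one can find in polynomial time decisions $P$ and $D$ such that $D$ precedes $P$ in $\sigma$, while $P$ precedes $D$ in every universal schedule of $R$.*

*Proof.* Start with $A=R$. As long as there is a $Y$ such that $A_Y\neq A$ and $\sigma_{A_Y}$ is not universal, replace $A$ by $A_Y$. There are at most $|R|$ replacements, and each test is polynomial by Theorem 1 d).

At the end $\sigma_A$ is not universal, so it is unstable on some $B=A_Y$. Every schedule of $A$ is stable on $A$, so $B\ne A$, and therefore $\sigma_B$ is universal. Choose $D\in B$ and $X\in Z_D(\sigma_B)\setminus S_D(\sigma_A)$. Some $P\in\mathrm{pre}(X)\cap A$ does not precede $D$ in $\sigma$. Moreover $P\ne D$, because $X\in S_D(\sigma_B)$.

Let $\tau$ be a universal schedule of $R$. Then $\tau_B$ is universal, and Lemma 2 gives $X\in Z_{D'}(\tau_B)$ for some $D'$ no later than $D$ in $\tau$. By the stability of $\tau$, $X\in S_{D'}(\tau)\subseteq S_D(\tau)$. Thus $P$ precedes $D$ in $\tau$. □

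**Theorem 2.** *If $R$ is settled, there is a unique partial order $\prec^*$ on $R$ whose linear extensions are exactly the universal schedules.*

*Proof.* Let $P\prec^*D$ if $P$ precedes $D$ in all universal schedules. Every universal schedule extends $\prec^*$, and by Lemma 3 every other schedule violates it. Uniqueness holds because a partial order is the intersection of its linear extensions. □

So a settled PID has a canonical completion. The order $\prec^*$ contains precisely the constraints which must be imposed, and what it leaves open has no effect on the maximum expected utility.

### 3.3 THE VALUE OF ADAPTIVE ORDERING

We say that *adaptivity helps* in $\mathcal I$ if $V^*(\mathcal D)>\max_\sigma V(\sigma)$ in some realization. For nonnegative utilities, the ratio of these quantities is an adaptivity gap in the sense of [Dean et al., 2008]. By Theorem 1, adaptivity does not help in a settled PID. The converse is false.

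**Example 3.** In the contested PID of Example 1 nothing is observed before the first decision, and afterwards only one decision remains. So adaptivity does not help.

Now add a parent $Y$ of $X_1$ which is observed from the start, such as the condition of the instrument measuring $X_1$. In the core, $Y$ and $U$ have no common ancestor. Still, $Y$ tells us how much $D_2$ would gain by waiting for $X_1$, and we shall see that adaptivity now helps. □

*In the rest of this section, $\mathcal I$ has a single value node $U$.* A node counts as its own ancestor.

**Definition 4.** A chance variable $Y$ is *early* if $\mathcal D_Y$ is contested. If $A$ is settled and $Y\in O(A)$, then $Y$ is *informative* about $A$ if $\mathbb E[v_A\mid Y]$ is non-constant in some realization of $\mathcal I_A$.

**Lemma 4.** *Let $A$ be settled, let $\sigma$ be a universal schedule of $A$, and let $\Gamma$ be the reduction of its ID.*

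*i) $Y\in O(A)$ is informative about $A$ if and only if $Y$ and $U$ have a common ancestor in $\Gamma$.*

*ii) If no member of $\mathcal Y\subseteq O(A)$ is informative about $A$, then $\mathbb E[v_A\mid\mathcal Y]$ is constant in every realization.*

*iii) Let $R\supseteq A$ be a remainder. In a realization of $\mathcal I_A$, every optimal schedule $\tau$ of $R$ has $v_\tau=\mathbb E[v_A\mid O(R)]$. In particular, if $R$ is settled and $Y\in O(R)$ is informative about $A$, then $Y$ is informative about $R$.*

*Proof.* Suppose no member of $\mathcal Y$ has a common ancestor with $U$ in $\Gamma$. Under an optimal strategy using only the arcs of $\Gamma$, the utility is independent of $\mathcal Y$. Its conditional expectation given $O(A)$ is $v_\sigma=v_A$. So $\mathbb E[v_A\mid\mathcal Y]$ is constant.

Conversely, suppose $Y$ and $U$ have a common ancestor in $\Gamma$. Add to the core a decision $D_0$ whose only child is $U$. Let it be made first, seeing only $Y$. By Remark 1, the steps of the reduction for the other decisions leave all arcs of $\Gamma$ in place. So $Y$ is required for $D_0$. Write $v_A^d$ for $v_A$ with $D_0$ frozen at $d$. By Proposition 1 ii), some realization satisfies
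$$\mathbb E\,\max_d\mathbb E[v^d_A\mid Y]>\max_d\mathbb E\,v^d_A .$$
Hence $\mathbb E[v_A^d\mid Y]$ is non-constant for some $d$. This proves i) and ii).

For iii), the conditional form of (2) gives $v_\tau\le\mathbb E[v_A\mid O(R)]$ for every schedule $\tau$ of $R$, with equality for $\tau=\rho\sigma$. So equality holds for every optimal $\tau$. If $R$ is settled, take $\tau$ universal, so that $v_\tau=v_R$. □

**Theorem 3.** *For a PID with one value node the following are equivalent.*

*a) Adaptivity helps.*

*b) Some early variable $Y$ is informative about a settled remainder $A\subseteq\mathcal D_Y$.*

*c) Condition b) holds with $A=\emptyset$, or with $A=\mathcal D_Y\cap\mathcal D_W$ for a chance variable $W$ which is not early.*

*d) For every $\varepsilon>0$ there is a realization with positive utilities in which $V^*(\mathcal D)\ge(2-\varepsilon)\max_\sigma V(\sigma)$.*

*Proof.* The implications c) ⇒ b) and d) ⇒ a) are immediate.

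a) ⇒ b). Assume that b) fails. We show by induction on $|R|$ that in every realization some schedule attains $V^*(R)$, and that $v_R$ is constant if $R$ is contested. For settled $R$ this is Theorem 1.

Let $R$ be contested. Every $Y\in O(R)$ is early, since $\mathcal D_Y\supseteq R$. Consider $Q_{D,d}$ in (1). If $R\setminus D$ is contested, then $Q_{D,d}$ is constant by the induction hypothesis. If $R\setminus D$ is settled, it is constant by Lemma 4 ii). So $v_R$ is constant, and one pair $(D,d)$ is optimal for all $h$. With $D$ frozen at $d$, some schedule $\sigma$ attains $V^*(R\setminus D)$. Then $D\sigma$ attains $V^*(R)$.

b) ⇒ c). Choose $Y$ and $A$ as in b) with $|A|$ minimal, and suppose $A\neq\emptyset$. Let $D$ be the first decision of a universal schedule of $A$, so that $v_A=\max_dQ_{D,d}$. In some realization $v_A$ is non-constant, and hence so is some $Q_{D,d}$. By Lemma 4 ii), some $W\in O(A)$ is informative about $A\setminus D$. By minimality $W$ is not early. Thus $\mathcal D_Y\cap\mathcal D_W$ is settled. It contains $A$, so $Y$ is informative about it by Lemma 4 iii).

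b) ⇒ d). We amplify by taking products of realizations. Put $R=\mathcal D_Y$. By (2) it is enough to find a realization of $\mathcal I_R$ with the stated gap, since an adaptive strategy can make the frozen decisions first.

Call a realization of $\mathcal I_R$ with positive utilities a *game*. Any realization becomes a game by adding a constant. For a game $a$, let $\mathrm{opt}(a)$ be its set of optimal schedules. The product $a\otimes b$ runs two games independently, on the product state spaces, and multiplies their utilities. This is again a game, because there is only one value node. Both expectations and maxima of products of positive functions of separate variables factorize, so backward induction gives
$$v^{a\otimes b}_\sigma(h,h')=v^a_\sigma(h)\,v^b_\sigma(h').\tag{3}$$
Consequently $\mathrm{opt}(a\otimes b)=\mathrm{opt}(a)\cap\mathrm{opt}(b)$ whenever this intersection is non-empty.

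Call $a$ *sensitive* if $v^a_\sigma$ is non-constant for every $\sigma\in\mathrm{opt}(a)$. A sensitive game exists by b) and Lemma 4 iii). Choose a sensitive $a$ with $|\mathrm{opt}(a)|$ minimal, and let $\sigma\in\mathrm{opt}(a)$. As $R$ is contested, there is a game $b$ with $\sigma\notin\mathrm{opt}(b)$. If $\mathrm{opt}(b)$ met $\mathrm{opt}(a)$, then by (3) the game $a\otimes b$ would be sensitive with fewer optimal schedules. So the two sets are disjoint. Let $\tau\in\mathrm{opt}(b)$, and scale the utilities so that $V^a(\sigma)=V^b(\tau)=1$.

Now run $N$ copies of $a$ and $N$ copies of $b$, all independently. Let the utility be the product of the $N$ utilities of $a$ plus the product of the $N$ utilities of $b$. A schedule $\pi$ has the value
$$V^a(\pi)^N+V^b(\pi)^N\le 1+\theta^N$$
for a fixed $\theta<1$, since no schedule is optimal in both games.

Let $p$ be the distribution of $O(R)$ in $a$, and put $q(h)=p(h)\,v^a_\sigma(h)$. Then $q$ is a probability distribution, and $q\ne p$ because $a$ is sensitive. By the law of large numbers there are sets $E_N$ of $N$-tuples with $q^{\otimes N}(E_N)\to1$ and $p^{\otimes N}(E_N)\to0$.

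Consider the following adaptive strategy. If the initial observations in the copies of $a$ lie in $E_N$, follow $\sigma$ and play each copy of $a$ optimally. Otherwise follow $\tau$ and play each copy of $b$ optimally. Its expected utility is at least
$$q^{\otimes N}(E_N)+1-p^{\otimes N}(E_N),$$
which tends to 2. □

In Example 3 the variable $Y$ is early. The reduction for the settled remainder $\{D_2\}$ contains the path $Y\to X_1\to D_2\to U$, so d) holds. The example also shows that the constant 2 cannot be improved. There are only two schedules $\sigma$ and $\tau$, and for nonnegative utilities $V^*(\mathcal D)=\mathbb E\max(v_\sigma,v_\tau)\le V(\sigma)+V(\tau)$.

## 4 ALGORITHMS

### 4.1 CONSTRUCTING THE COMPLETION

Lemma 3 allows us to search for a universal schedule of $R$ by constraint generation.

1. Let $\mathcal P$ be the set of pairs of decisions in $R$ ordered by $\prec$.
2. If $\mathcal P$ contains a cycle, report that $R$ is contested.
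3. Take any linear order $\sigma$ consistent with $\mathcal P$. If $\sigma$ satisfies Theorem 1 d), return it.
4. Otherwise add the pair $(P,D)$ of Lemma 3 to $\mathcal P$, and go to step 2.

**Theorem 4.** *One can decide in polynomial time whether a PID is settled, and if so compute $\prec^*$. For a PID with one value node, one can also decide in polynomial time whether adaptivity helps.*

*Proof.* Every universal schedule is consistent with $\mathcal P$ throughout, so the answer is correct. Each added pair is violated by the current $\sigma$ and is therefore new. Hence there are $O(|R|^2)$ rounds, and $O(|R|^3|\mathcal C|^2)$ reductions in all.

To decide whether $P\prec^*D$, run the algorithm with the extra pair $(D,P)$ in step 1. By the same argument, it returns a schedule exactly when some universal schedule has $D$ before $P$.

For the last claim, run the algorithm on $\mathcal D_W$ for every $W\in\mathcal C$. This identifies the early variables. By restriction it also gives universal schedules of all the remainders in Theorem 3 c). Lemma 4 i) then decides that condition. □

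### 4.2 SEVERAL VALUE NODES

Theorems 1 and 2 and the first part of Theorem 4 hold for any number of value nodes. The second part does not extend, unless P = NP.

**Theorem 5.** *It is NP-hard to decide whether adaptivity helps in a PID with several value nodes.*

*Proof.* We reduce from satisfiability, using a layered graph like the one for paths with forbidden pairs in [Gabow et al., 1976].

Given non-empty clauses $C_1,\dots,C_m$, let $K$ be the directed graph whose vertices are the occurrences of literals and one more vertex $*$. It has all arcs from $*$ to $C_1$, from $C_j$ to $C_{j+1}$ and from $C_m$ to $*$. It also has arcs in both directions between complementary occurrences. Call a set of vertices *feasible* if it induces an acyclic subgraph.

A set $M$ of occurrences is feasible exactly when it contains no complementary pair. For such a set, $M\cup\{*\}$ is infeasible exactly when $M$ meets every clause. So the formula is satisfiable if and only if there is a feasible $M$ with $M\cup\{*\}$ infeasible.

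*The PID.* For each vertex $v$ take decisions $D_v,P_v,F_v$, a chance node $X_v$ and a value node $U_v$, with the arcs
$$P_v\to X_v\to F_v,\qquad X_v\to U_v\leftarrow D_v .$$
For each arc $u\to v$ of $K$ add the arc $D_u\to P_v$. Finally add a chance node $Y$ and a decision $F_0$, with arcs $Y\to U_*$ and $Y\to F_0$. The decisions $F_v$ and $F_0$ serve only to make the chance variables observable. (If barren nodes are unwanted, give each of them a value node of its own. This adds a constant to all values.)

The rules of [Nielsen and Jensen, 1999] give exactly the order generated by $D_u\prec P_v$ for $u\to v$, by $P_v\prec X_v\prec F_v$ and by $Y\prec F_0$. In particular, $Y$ is observed from the start.

Say that a schedule *serves* $v$ if $P_v$ precedes $D_v$, that is, if $D_v$ sees $X_v$. If $u\to v$ and $u$ is served, then $P_u$ precedes $P_v$. So the set served is feasible. Conversely, all of a feasible set $M$ can be served. First make the decisions $D_v$ with $v\notin M$, then $P_v$ and $D_v$ for $v\in M$ in topological order, and then the rest.

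*The values.* Fix a realization and a state $y$ of $Y$. Put
$$u_v^+(y)=\max_p\mathbb E\big[\max_dU_v\mid p,y\big],\qquad u_v^-(y)=\max_{p,d}\mathbb E[U_v\mid p,y],$$
where $p$ and $d$ range over the states of $P_v$ and $D_v$. The weight $w_y(v)=u^+_v(y)-u^-_v(y)$ is nonnegative, and it depends on $y$ only for $v=*$. Write $w_y(M)$ for the total weight of $M$.

Under any adaptive strategy, condition on the history at the moment when the first of $P_v$ and $D_v$ is made. The conditional expectation of $U_v$ is at most $u_v^+(y)$ if this decision is $P_v$, and at most $u_v^-(y)$ if it is $D_v$. Under any schedule, all these bounds can be attained simultaneously. With $c=\mathbb E\sum_vu_v^-(Y)$, and with $M_\sigma$ the set served by $\sigma$, we obtain
$$V(\sigma)=c+\mathbb E\,w_Y(M_\sigma),\qquad V^*(\mathcal D)=c+\mathbb E\max_{M\text{ feasible}}w_Y(M).$$

*The equivalence.* Suppose the formula is unsatisfiable. Let $M$ be a feasible set of occurrences of maximum weight. Then $M\cup\{*\}$ is feasible and has maximum weight for every $y$. A schedule serving it attains $V^*(\mathcal D)$, so adaptivity does not help.

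Suppose the formula is satisfiable, and take a feasible $M$ with $M\cup\{*\}$ infeasible. Let all chance variables be independent fair bits, and let the decisions be binary. Put $U_v=2\cdot\mathbf 1[D_v=X_v]$ for $v\in M$ and $U_*=2(|M|+1)\,Y\cdot\mathbf 1[D_*=X_*]$, and let the other utilities be zero. For $y=0$ a set of maximum weight must contain $M$, and for $y=1$ it must contain $*$. No schedule serves both, so adaptivity helps. □

## 5 CONCLUSION

We have characterized the PIDs which can be replaced by one ID without loss, whatever the probabilities and utilities. For these PIDs the missing temporal constraints are determined by the graph, and they can be computed in polynomial time. Equivalently, it can be decided in polynomial time whether an unconstrained influence diagram has a GS-DAG consisting of one path.

If the order may depend on the numbers but not on the observations, the number of value nodes matters. With one value node, a polynomial-time graphical test separates the diagrams where nothing is lost from those where almost half the expected utility can be lost. With several value nodes the question is NP-hard, and we do not know whether it lies in NP.

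All the characterizations let the state spaces vary with the realization. If they are fixed in advance, our conditions still guarantee that nothing is lost, but they may no longer be necessary.
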